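# THE SAMPLE COMPLEXITY OF DETERMINANTAL CORESETS WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset replaces a large data set by a small weighted sample on which every query has nearly the same cost. Independent sampling needs of order $\varepsilon^{-2}$ points to reach relative error $\varepsilon$. Determinantal point processes (DPPs) can lower this exponent, but the known guarantees require queries that are regular in some low-dimensional geometry.

We determine what remains without this requirement, when the queries only take values in $[1,2]$ and have pseudo-dimension at most $d$. We consider Hermitian kernels, the usual inverse-probability weights, and success probability $1/2$. Once $\varepsilon$ is small enough in terms of $d$, the optimal worst-case expected size is, up to absolute constants,
$$\frac{d\,4^d}{\varepsilon^2}\cdot\frac{\log\log(1/\varepsilon)}{\log^2(1/\varepsilon)}.$$
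A suitable DPP thus always achieves size $o(\varepsilon^{-2})$, but the exponent $2$ cannot be lowered, even for $d=1$. The lower bound holds for all strongly Rayleigh samples, including $m$-DPPs. The $o(\varepsilon^{-2})$ upper bound extends to the sensitivity framework.

We first state the problem and the results, then collect tools on negative dependence. We next construct the kernel, prove the lower bound, and close with open questions.

# Chapter 1. Introduction

## 1.1 Motivations

Let $\mathcal X$ be a set of $n$ points and $\mathcal F\subseteq\mathbb R_+^{\mathcal X}$ a set of queries. For a random subset $\mathcal S\subseteq\mathcal X$ with marginals $\pi_x:=\mathbb P[x\in\mathcal S]$, define
$$L(f):=\sum_{x\in\mathcal X}f(x),\qquad \hat L_{\mathcal S}(f):=\sum_{x\in\mathcal S}\frac{f(x)}{\pi_x}.\tag{1.1}$$
We call $\mathcal S$ an *$\varepsilon$-coreset* if $|\hat L_{\mathcal S}(f)-L(f)|\le\varepsilon L(f)$ for all $f\in\mathcal F$. It is a *DPP* if $\mathbb P[A\subseteq\mathcal S]=\det K_A$ for all $A$, where $0\preceq K\preceq I$ is Hermitian. The DPP is *projective* if $K$ is a projection.

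The weights are always those of (1.1). Some such convention is necessary: every fixed subset is a DPP with diagonal kernel, so with free weights every coreset would be determinantal.

The report of Simon-Onfroy proposes a DPP for data in dimension $d_0$. Conditionally on a conjecture, it obtains coresets of size about $\varepsilon^{-2d_0/(d_0+1)}$. It makes three assumptions on the normalised queries, bounding their Lipschitz constant, their supremum norm and their pseudo-dimension. Independent sampling needs only the last two, and the conclusion of the report lists the first as a cost of the method.

We ask how small a determinantal coreset can be under the last two assumptions alone, when the kernel may be chosen with full knowledge of the data and the queries.

## 1.2 State-of-the-art results

**Independent sampling.** For queries in $[1,2]$ of pseudo-dimension $d$, uniform i.i.d. sampling has worst-case sample complexity of order $d/\varepsilon^2$ (Li, Long and Srinivasan 2001).

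For general nonzero queries, let $s>0$ bound the sensitivity, meaning that $s(x)\ge f(x)/L(f)$ for all $f$ and $x$. Put $S:=\sum_xs(x)\ge1$ and $\mathcal G_s:=\{f/(sL(f))\mid f\in\mathcal F\}$. If $\operatorname{pdim}\mathcal G_s\le d$, then
$$\mathcal O\Big(\frac S{\varepsilon^2}\Big(d\log(eS)+\log\frac1\delta\Big)\Big)\tag{1.2}$$
independent draws give a coreset with probability $1-\delta$ (Braverman et al. 2016).

**Determinantal sampling.** Tremblay, Barthelmé and Amblard 2018 introduced DPP coresets. Bardenet, Ghosh, Simon-Onfroy and Tran 2024 proved accuracy close to $m^{-1/2-1/(2d_0)}$ with $m$ points, for regular finite-dimensional or parametrised families. Tran, Gupta, Bardenet and Ghosh 2026 approach $m^{-1/2-\alpha/d_0}$ for such families of $\alpha$-Hölder queries. Gupta, Tran and Ghosh 2026 obtain variance rates governed by an intrinsic dimension, and Chakraborty et al. 2026 treat clustering.

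All these gains rest on regularity in a space of fixed dimension. We know of no earlier bound, upper or lower, that determines the gain under pseudo-dimension alone. Lower bounds valid for all coresets cannot settle the question, since our hard instances have exact coresets of size at most $2d$.

**Dual classes.** For $\{0,1\}$-valued queries, matchings of low crossing number save a power of $\varepsilon$ without any smoothness (Chazelle and Welzl 1989; Matoušek, Welzl and Wernisch 1993). This relies on the dual VC dimension being finite.

Kleer and Simon 2021 showed that this finiteness fails for real values. At pseudo-dimension $d$, the dual fat-shattering dimension at scale $\gamma$ can be of order $2^d/\gamma$, and no larger. Their result is the combinatorial origin of our rate.

## 1.3 Main results

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, $d\ge1$ is an integer, and $\varepsilon_0>0$ is a sufficiently small absolute constant.

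**Definition 1** (Determinantal sample complexity)**.** Let $m^*(\varepsilon,d)$ be the infimum of the numbers $m$ with the following property. For every finite $\mathcal X$ and every $\mathcal F\subseteq[1,2]^{\mathcal X}$ with $\operatorname{pdim}\mathcal F\le d$, some DPP with $\mathbb E|\mathcal S|\le m$ is an $\varepsilon$-coreset with probability at least $1/2$.

**Theorem 1** (Optimal size)**.** *Let $\varepsilon\le\varepsilon_0$ and $\kappa:=\min\{1,\,2^d/\log(1/\varepsilon)\}$. Then*
$$\kappa^2\,\frac d{\varepsilon^2}\ \lesssim\ m^*(\varepsilon,d)\ \lesssim\ \kappa^2\log\frac e\kappa\cdot\frac d{\varepsilon^2}.\tag{1.3}$$
*If moreover $\log(1/\varepsilon)\ge64^d$, then*
$$m^*(\varepsilon,d)\asymp\frac{d\,4^d}{\varepsilon^2}\cdot\frac{\log\log(1/\varepsilon)}{\log^2(1/\varepsilon)}.\tag{1.4}$$
*The upper bounds are attained by real projective kernels. The lower bounds remain true if all strongly Rayleigh samples are allowed in Definition 1.*

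In particular, the ratio of $m^*(\varepsilon,d)$ to the i.i.d. size $d/\varepsilon^2$ tends to zero if and only if $2^d/\log(1/\varepsilon)$ does. In the worst case, repulsion starts to pay only at accuracies doubly exponentially small in $d$.

The upper bound has a version for general queries.

**Theorem 2** (Improved sensitivity bound)**.** *Let $s$, $S$ and $\mathcal G_s$ be as in Section 1.2, with $\operatorname{pdim}\mathcal G_s\le d$. Let $\varepsilon\le\varepsilon_0$, $\delta\in(0,1)$ and $\kappa:=\min\{1,\,2^d\log^2(eS)/\log(1/\varepsilon)\}$. There is a real projective DPP of size*
$$\mathcal O\Big(\kappa^2\,\frac S{\varepsilon^2}\Big(d\log\frac{eS}\kappa+\log\frac1\delta\Big)\Big)$$
*that is an $\varepsilon$-coreset with probability at least $1-\delta$.*

This bound is never worse than (1.2), up to a constant, and it is $o(\varepsilon^{-2})$ for fixed $d,S,\delta$.

# Chapter 2. Negatively dependent samples

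## 2.1 Definition

**Definition 2** (Strongly Rayleigh sample)**.** A random subset $\mathcal S$ is *strongly Rayleigh* (SR) if $P(\zeta):=\mathbb E\prod_{x\in\mathcal S}\zeta_x$ is nonzero whenever all $\operatorname{Im}\zeta_x>0$.

We use three results of Borcea, Brändén and Liggett 2009.

- DPPs are SR.
- The SR property is preserved by restriction $\mathcal S\mapsto\mathcal S\cap B$, by conditioning on the presence or absence of points, and by conditioning on $|\mathcal S|=k$. It is also preserved by *external fields*, that is, by reweighting the law by $\prod_{x\in\mathcal S}a_x$ with $a_x>0$. In particular, $m$-DPPs are SR.
- SR samples are negatively associated: increasing functions of disjoint sets of coordinates have nonpositive covariance.

Write $\mathcal S(g):=\sum_{x\in\mathcal S}g(x)$. For $g\ge0$, negative correlation gives $\operatorname{Var}\mathcal S(g)\le\sum_x\pi_xg(x)^2$. Splitting a general $g$ into positive and negative parts, as in Proposition 1 of Simon-Onfroy, gives
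$$\operatorname{Var}\mathcal S(g)\le2\sum_x\pi_xg(x)^2.\tag{2.1}$$

## 2.2 Samples of fixed size

**Lemma 1** (Envelope of conditional marginals)**.** *Let $\mathcal S$ be SR of fixed size $k$, and let $B\subseteq\mathcal X$. There are numbers $\ell_x\ge0$ with $\sum_{x\in B}\ell_x\le k$ such that*
$$\mathbb P[x\in\mathcal S\mid\mathcal S\setminus B=T]\le\ell_x$$
*for every $x\in B$ and every $T$ of positive probability.*

*Proof.* Apply the field $a>1$ on $T$, the field $1/a$ on the rest of $\mathcal X\setminus B$, and the field $1$ on $B$. As $a\to\infty$, the law converges to the conditional law given $\mathcal S\setminus B=T$.

For $y\ne x$, the derivative of the marginal of $x$ with respect to $\log a_y$ is the covariance of the two inclusion indicators, which is nonpositive. Lowering the field on $T$ to $1/a$ can therefore only increase the marginals on $B$. The resulting law does not depend on $T$ and has size $k$. Take $\ell$ to be a subsequential limit of its marginals. □

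The next lemma says that the Laplace transform is nearly Gaussian. Related estimates are due to Breuer and Duits 2013 for projective DPPs. The passage from zero-free regions to normality appears in Ghosh, Liggett and Pemantle 2017 and in Michelen and Sahasrabudhe 2019. Our proof ends with the classical coefficient bound for typically real functions.

**Lemma 2** (Two-sided Laplace bound)**.** *Let $\mathcal S$ be SR of fixed size $k$, and let $\max g-\min g\le\omega$ with $\omega>0$. With $v:=\operatorname{Var}\mathcal S(g)$,*
$$e^{-2\omega}\,\frac v2\le\log\mathbb E\,e^{\mathcal S(g)-\mathbb E\mathcal S(g)}\le e^{2\omega}\,\frac v2.$$

*Proof.* Since $P$ is homogeneous, it does not vanish when its variables are nonzero with arguments in an interval of length less than $\pi$. Put $\zeta_x=e^{zg(x)}$, so that $\mathbb E e^{z\mathcal S(g)}=P(\zeta)$. The logarithmic derivative $\psi(z)$ of this function is then holomorphic on $|\operatorname{Im}z|<\pi/\omega$.

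We claim that $\operatorname{Im}\psi(z)\ge0$ when $y:=\operatorname{Im}z\in(0,\pi/\omega)$. For $\min g\le u<\max g$, let $P_u(\xi)$ be obtained from $P(\zeta)$ by multiplying by $\xi$ every $\zeta_x$ with $g(x)>u$. Euler's identity gives
$$\psi(z)=k\min g+\int_{\min g}^{\max g}\frac{P_u'(1)}{P_u(1)}\,du.$$

Let $\alpha=y(\max g-u)$ and $\alpha'=y(u-\min g)$, so that $\alpha+\alpha'<\pi$. Suppose $\arg\xi=-\theta$ with $0<\theta<\pi$. After a common rotation, the variables in $P_u(\xi)$ have arguments in $[-\theta,\alpha-\theta]\cup[-\alpha',0]$. The convex hull of this set has length $\alpha$, $\alpha'$, $\theta$ or $\alpha+\alpha'-\theta$, and each of these is less than $\pi$.

All roots $\xi_j$ of $P_u$ thus satisfy $\operatorname{Im}\xi_j\ge0$. Since $P_u'(1)/P_u(1)=\sum_j(1-\xi_j)^{-1}$, the claim follows.

Let $c_j$ be the Taylor coefficients of $\psi$ at a real point $t$. They are real, and the claim gives
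$$\sum_{j\ge1}c_j(2/\omega)^j\sin j\theta\ge0\qquad(0\le\theta\le\pi).$$
Integrating against $2\sin\theta\pm\sin2\theta\ge0$ yields $|c_2|\le\omega c_1$, that is, $|\psi''(t)|\le2\omega\psi'(t)$. As $\psi'(0)=v$, we get $e^{-2\omega}v\le\psi'\le e^{2\omega}v$ on $[0,1]$. The quantity to be bounded equals $\int_0^1(1-t)\psi'(t)\,dt$. □

# Chapter 3. A kernel for every query space

We prove the following statement, which contains both upper bounds.

**Proposition 1** (Uniform approximation)**.** *Let $\mu$ be a probability measure of full support on $\mathcal X$, and let $p\in(0,1]$. Let $\mathcal G\subseteq[0,1]^{\mathcal X}$ satisfy $\operatorname{pdim}\mathcal G\le d$ and $\mu(g)\le p$ for all $g\in\mathcal G$. For $\varepsilon\le\varepsilon_0$ and $\delta\in(0,1)$, set*
$$\kappa:=\min\Big\{1,\frac{2^d\log^2(e/p)}{\log(1/\varepsilon)}\Big\},\qquad\Lambda:=d\log\frac e{\kappa p}+\log\frac1\delta.$$
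*There is a real projective DPP of size $\mathcal O(\kappa^2\Lambda/(p\varepsilon^2))$ for which $\hat\mu(g):=\sum_{x\in\mathcal S}\mu(x)g(x)/\pi_x$ is exact on constants and*
$$\mathbb P\Big[\sup_{g\in\mathcal G}|\hat\mu(g)-\mu(g)|>\varepsilon p\Big]\le\delta.$$

The upper bounds of Theorem 1 follow by taking $\mu$ uniform, $\mathcal G=\mathcal F-1$, $p=1$ and $\delta=1/2$. For Theorem 2, take $\mu=s/S$, $\mathcal G=\mathcal G_s$ and $p=1/S$. For $g=f/(sL(f))$ one then has $\mu(g)=p$ and $\hat\mu(g)=p\hat L_{\mathcal S}(f)/L(f)$.

We use the covering bound of Haussler 1995 in the following weakened form. Under any probability measure, a $[0,1]$-valued class of pseudo-dimension at most $d$ contains covers of radius $u\le1$ of size at most
$$(e/u)^{4d}\ \text{ in }L^1,\qquad(e/u)^{8d}\ \text{ in }L^2.\tag{3.1}$$

## 3.1 Covering the data

With no ambient geometry available, we view each data point $x$ as the function $g\mapsto g(x)$. For $p=1$, a bound like the next one also follows from Kleer and Simon 2021 and the entropy theorem of Rudelson and Vershynin 2006. We give a direct proof.

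**Lemma 3** (Dual covering)**.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\nu$ be a probability measure on a finite set $\mathcal G_0\subseteq\mathcal G$, and let $\eta=2^{-J}$ with $J\ge1$ an integer. There are at most*
$$M:=\exp\big(C_12^d\log^2(e/p)/\eta\big)$$
*functions $h:\mathcal G_0\to[0,1]$ such that every $x\in\mathcal X$ satisfies, for one of them,*
$$\int(g(x)-h(g))^2\,d\nu(g)\le\eta^2\Big(\int g(x)\,d\nu(g)+4p\Big).$$

*Proof.* We locate $g(x)$ by a binary search that is allowed a few mistakes.

Starting from $[0,1]$, halve the interval $[a,a+2^{-j}]$ whenever $4^{-j}>\eta^2(a+p)$. Let $n_j$ be the number of intervals halved at depth $j$. Then $n_j\le\min\{2^j,1+2^{2J-j}\}$, and $n_j=0$ for $j\ge J+\log_4(1/p)$. Set $\theta_j:=p\,8^{-(J-j)_+}$.

For each threshold $t$, the sets $\{y\mid g(y)\ge t\}$, for $g\in\mathcal G_0$, form a family of VC dimension at most $d$. By Assouad 1983, the dual family of sets $\{g\mid g(y)\ge t\}$, for $y\in\mathcal X$, has VC dimension less than $2^{d+1}$.

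Fix $x$ and send all of $\mathcal G_0$ down the tree of intervals. Suppose a set $\mathcal G_I$ reaches a halved interval $I$ of depth $j$ and midpoint $t$. Fix a $\theta_j$-cover of the dual family in $L^1(\nu(\cdot\mid\mathcal G_I))$, depending only on $I$ and $\mathcal G_I$. Choose a member within distance $\theta_j$ of $\{g\mid g(x)\ge t\}$. Send the elements of $\mathcal G_I$ that belong to it to the right, and the others to the left. If $\nu(\mathcal G_I)=0$, send them all to the left.

Let $h(g)$ be the left endpoint of the leaf reached by $g$. By (3.1), the logarithm of the number of possible functions $h$ is at most
$$2^{d+3}\sum_jn_j\log(e/\theta_j)\lesssim2^d\,2^J\log^2(e/p).$$

The sets $\mathcal G_I$ at a given depth are disjoint, so the queries sent the wrong way at depth $j$ have mass at most $\theta_j$. If the first mistake for $g$ occurs at depth $j$, then $|g(x)-h(g)|\le2^{-j}$. If no mistake occurs, then $g(x)$ lies in its leaf, and $(g(x)-h(g))^2\le\eta^2(g(x)+p)$. Finally, $\sum_j\theta_j4^{-j}\le3p\eta^2$. □

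## 3.2 Kernel construction

For a nonempty cell $C\subseteq\mathcal X$, let $\bar g_C$ and $v_C(g)$ be the mean and variance of $g$ under $\mu(\cdot\mid C)$. Call a partition *$m$-fine* if it has at most $m+1$ cells, each of which is a singleton or has mass less than $2/m$.

We pass from an average over queries to every query by the reweighting method of Chazelle and Welzl 1989.

**Lemma 4** (Low-variance partition)**.** *Let $\mathcal G_0$, $\eta$ and $M$ be as in Lemma 3. For every integer $m\ge1$, some $m$-fine partition satisfies*
$$\sum_Cv_C(g)\le12\eta^2pm+\log|\mathcal G_0|+M+1\qquad\text{for all }g\in\mathcal G_0.$$

*Proof.* Make each point of mass at least $1/m$ a singleton cell. Any set of remaining points with mass at least $1/m$ contains a subset with mass in $[1/m,2/m)$.

While the unassigned points have mass at least $M/m$, do the following. Give each $g\in\mathcal G_0$ the weight $\exp\sum_C(v_C(g)-4\eta^2\bar g_C)$, where the sum runs over the cells already created in this loop. Let $\nu$ be the normalised weights. By Lemma 3, unassigned points of total mass at least $1/m$ share the same function $h$. Choose among them a new cell $C$ with mass in $[1/m,2/m)$.

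A variance is at most the mean square distance to any constant, so
$$\int v_C(g)\,d\nu\le\eta^2\Big(\int\bar g_C\,d\nu+4p\Big).$$
For $u,v\in[0,1]$ we have $e^{v-u}\le1-u/2+2v$. The new cell therefore multiplies the total weight by at most $1+8\eta^2p$.

There are at most $m$ rounds, and $\sum_C\bar g_C\le m\mu(g)\le mp$. The cells of the loop thus contribute at most $\log|\mathcal G_0|+12\eta^2pm$ for every $g$.

Cut the leftover points into cells of mass less than $2/m$, all but at most one having mass at least $1/m$. There are at most $M+1$ of them, and each contributes at most $1$. □

Given an $m$-fine partition, define
$$K:=\sum_Cu_Cu_C^\top,\qquad u_C(x):=\sqrt{\mu(x)/\mu(C)}\;\mathbb 1\{x\in C\}.$$
This is the familiar projective kernel of stratified sampling (see Bardenet et al. 2024). It draws independent points $X_C\sim\mu(\cdot\mid C)$, and $\hat\mu(g)=\sum_C\mu(C)g(X_C)$. Singleton cells contribute no error, so every real function $g$ satisfies
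$$\operatorname{Var}\hat\mu(g)\le\min\Big\{\frac4{m^2}\sum_Cv_C(g),\ \frac2m\,\mu(g^2)\Big\}.\tag{3.2}$$

## 3.3 Proof of Proposition 1

Let $m:=\lceil A\kappa^2\Lambda/(p\varepsilon^2)\rceil$, where $A\ge1$ is an absolute constant chosen at the end, and let $\tau:=\kappa\sqrt p$. Since $\kappa\ge1/\log(1/\varepsilon)$, we have $\kappa^4\ge\varepsilon$, and therefore $\tau^2m\ge\Lambda/\varepsilon$. Let $\mathcal G_0$ be a $\tau$-cover of $\mathcal G$ in $L^2(\mu)$ with $\log|\mathcal G_0|\le8\Lambda$.

**Variance for a fixed query.** If $C_1\kappa\le1/4$, apply Lemma 4 with a dyadic $\eta\in[C_1\kappa,2C_1\kappa)$. Then $M\le1/\varepsilon$, so $\sum_Cv_C(g)\lesssim\tau^2m$ on $\mathcal G_0$. If $C_1\kappa>1/4$, take any $m$-fine partition and note that $\mu(g^2)\le p\lesssim\tau^2$.

In both cases (3.2) gives
$$\operatorname{Var}\hat\mu(g)\lesssim\tau^2/m\tag{3.3}$$
on $\mathcal G_0$. For $g\in\mathcal G$, let $g_0$ be a nearest element of $\mathcal G_0$. The second bound in (3.2), applied to $g-g_0$, extends (3.3) to all of $\mathcal G$.

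**Extension to all queries.** The rest is standard empirical process theory; see Boucheron, Lugosi and Massart 2013. We may assume that $\mathcal G$ is countable, and all sums below omit singleton cells. Put $\beta:=\tau\sqrt{\Lambda/m}+\Lambda/m$.

The centred summands of $\hat\mu(g)$ are bounded by $2/m$. Bernstein's inequality and a union bound thus give $\mathbb E\max_{\mathcal G_0}|\hat\mu(g)-\mu(g)|\lesssim\beta$.

Let $\mathcal H:=\{g-g_0\mid g\in\mathcal G\}$, and let $\xi_C$ be independent uniform signs. Define
$$\mathfrak R:=\mathbb E\sup_{h\in\mathcal H}\Big|\sum_C\xi_C\,\mu(C)h(X_C)\Big|,\qquad\hat\tau^2:=\sup_{h\in\mathcal H}\sum_C\mu(C)h(X_C)^2.$$
By (3.1), $\mathcal H$ has $L^2$ covering numbers at most $(2e/u)^{16d}$ under every measure of mass at most one. Dudley's inequality gives
$$\mathfrak R\lesssim\frac1{\sqrt m}\,\mathbb E\int_0^{\hat\tau}\sqrt{d\log(2e/u)}\,du\lesssim\sqrt{\frac\Lambda m}\,(\tau+\mathbb E\hat\tau).$$
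Symmetrisation and contraction give $\mathbb E\hat\tau^2\le\tau^2+8\mathfrak R$. Hence $\mathfrak R\lesssim\beta$. By symmetrisation again, $Z:=\sup_{\mathcal G}|\hat\mu(g)-\mu(g)|$ satisfies $\mathbb EZ\lesssim\beta$.

We finish with Talagrand's inequality for independent summands (Klein and Rio 2005). If the centred summands are bounded by $b$ and each sum has variance at most $\sigma^2$, it states that
$$Z\lesssim\mathbb EZ+\sigma\sqrt{\log(1/\delta)}+b\log(1/\delta)$$
with probability at least $1-\delta$. By (3.3), the right side is $\mathcal O(\beta)$. Since $\kappa^2\ge\varepsilon$, we have $\beta\le2\varepsilon p/\sqrt A$, and a large $A$ concludes the proof. □

# Chapter 4. A lower bound for every kernel

## 4.1 Sampling from a cube

Let $\mu$ be uniform on $\{-1,1\}^Q$, and let $\mathcal S$ be a random subset of this cube. Define weights and errors by
$$w_x:=\frac{2^{-Q}}{\pi_x}\in(0,\infty],\qquad\mathcal E(h):=\sum_{x\in\mathcal S}w_xh(x)-\mu(h).$$
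Split the $Q$ coordinates into blocks of equal size $q$, and set
$$\Delta:=|\mathcal E(1)|+\frac qQ\sum_{\text{blocks }\Gamma}\ \max_{i\in\Gamma}|\mathcal E(x_i)|.$$

The next result is a minoration in the spirit of Sudakov's. It makes no assumption on the individual marginals. Its proof is given in Section 4.4.

**Theorem 3** (Minoration on the cube)**.** *There are absolute constants $c_0,m_0>0$ with the following property. Let $m\ge m_0$, $48\log m\le Q\le m^{1/10}$ and $q\ge Q^{1/3}$. Every SR sample with $\mathbb E|\mathcal S|\le m$ satisfies*
$$\mathbb P\Big[\Delta\le c_0\sqrt{\log Q/m}\Big]\le1/8.$$

Our data sets consist of $r$ copies of the cube:
$$\mathcal X=\{0,\dots,r-1\}\times\{-1,1\}^Q.$$

**Definition 3** (Tested block)**.** A family $\mathcal F$ *tests* a block $\Gamma$ *at scale $N$* if the following holds for every set $A$ of copies and every choice of coordinates $i_\rho\in\Gamma$. Each of the two functions
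$$(\rho,x)\mapsto\mathbb 1\{\rho\in A\},\qquad(\rho,x)\mapsto\mathbb 1\{\rho\in A,\ x_{i_\rho}=1\}$$
can be written as $\gamma(f-f')$ with $f,f'\in\mathcal F$ and $0\le\gamma\le N$.

**Corollary 1.** *Let $\varepsilon\le\varepsilon_0$ and $Q_0:=144\log(1/\varepsilon)$. Assume $Q_0\le Q\le4Q_0$, $q\ge Q^{1/3}$ and $1\le N\le4Q$. Let $\mathcal F\subseteq[1,2]^{\mathcal X}$ test every block at scale $N$. Any SR sample that is an $\varepsilon$-coreset with probability at least $1/2$ satisfies*
$$\mathbb E|\mathcal S|\gtrsim\frac{r\log Q}{N^2\varepsilon^2}.$$

*Proof.* Let $\mathcal E_\rho$ and $\Delta_\rho$ refer to the restriction of $\mathcal S$ to copy $\rho$. If $\mathcal S$ is an $\varepsilon$-coreset, then $|r^{-1}\sum_\rho\mathcal E_\rho(f(\rho,\cdot))|\le2\varepsilon$ for every query $f$. The same expression is thus at most $4N\varepsilon$ for the functions of Definition 3.

Choose each $i_\rho$ to maximise the absolute error, and split the copies according to the sign of the error. This gives, for each block $\Gamma$,
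$$\frac1r\sum_\rho|\mathcal E_\rho(1)|\le8N\varepsilon,\qquad\frac1r\sum_\rho\max_{i\in\Gamma}|\mathcal E_\rho(\mathbb 1\{x_i=1\})|\le8N\varepsilon.$$
Since $x_i=2\cdot\mathbb 1\{x_i=1\}-1$, every $\varepsilon$-coreset satisfies $r^{-1}\sum_\rho\Delta_\rho\le32N\varepsilon$.

Set $t:=128N\varepsilon$ and $m:=c_0^2\log Q/t^2$. For $\varepsilon\le\varepsilon_0$ we have $\varepsilon^{-1}\le m\le\varepsilon^{-3}$, so Theorem 3 applies.

Suppose $\mathbb E|\mathcal S|\le rm/2$. Then at least $r/2$ copies receive at most $m$ points on average. By Theorem 3 and Markov's inequality, with probability at least $3/4$, more than half of these copies have $\Delta_\rho>t$. On that event $r^{-1}\sum_\rho\Delta_\rho>32N\varepsilon$, so $\mathcal S$ is not an $\varepsilon$-coreset. Hence $\mathbb E|\mathcal S|>rm/2$. □

## 4.2 A query space of small pseudo-dimension

Kleer and Simon 2021 keep the pseudo-dimension of many unrelated binary functions small by stacking them at different heights. We use one stack in each copy and couple the heights along lines. Two lines meet at most once, and this is what yields the factors $d$ and $4^d$ simultaneously.

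Let $D:=2^{d-1}$, $1\le r\le\lceil d/2\rceil$, $H\ge1$ and $R\ge2$. Index $Q=HDR$ coordinates by triples $(j,k,l)$ with $0\le j<H$, $0\le k<D$ and $0\le l<R$.

A query is specified by a *line* $(j,k)$ and, for each copy $\rho$, by numbers $l_\rho\in\{0,\dots,R-1\}$ and $\sigma_\rho\in\{0,1\}$. It is $f:=1+F/N$, where
$$F(\rho,x):=2R(j+k\rho)+2l_\rho+\sigma_\rho\,\mathbb 1\{x_{j,k,l_\rho}=1\},\qquad N:=2R\big(H+D(r-1)\big).\tag{4.1}$$
These queries take values in $[1,2]$.

The family tests each block $\{(j,k,l)\mid0\le l<R\}$ at scale $N$. Indeed, changing $\sigma_\rho$ from $0$ to $1$ on $A$ produces the second function of Definition 3. Changing $l_\rho$ from $0$ to $1$ on $A$, with $\sigma=0$, produces the first. When $r=1$, the family also tests the set of all coordinates, taken as a single block.

**Lemma 5** (Pseudo-dimension)**.** *The family (4.1) has pseudo-dimension at most $d$.*

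*Proof.* Suppose the functions $F$ shatter $d+1$ points, with thresholds that we may take to be integers. On each copy, $F$ varies by at most $1$. Two of the points lying in the same copy must therefore have equal thresholds. Otherwise no $F$ could be below the smaller threshold at one point and reach the larger at the other. Let $t_\rho$ be the common threshold of an occupied copy $\rho$.

Call the line $(j,k)$ *active* at such a copy if $j+k\rho=\lfloor t_\rho/(2R)\rfloor$. If a line is inactive, all its queries produce the same constant pattern on that copy. If it is active, its queries produce at most three patterns there, of which at most one is nonconstant. This is because a nonconstant pattern forces $\sigma_\rho=1$ and determines $l_\rho$.

Since $r\le d$, some copy $\rho_0$ contains two of the points. At least $2^d$ of the $2^{d+1}$ patterns are nonconstant on $\rho_0$, and they must come from lines active at $\rho_0$.

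There is at most one such line for each slope $k$. Let $a_k$ count the other copies at which it is active, with $a_k=0$ if there is no such line. Distinct lines meet at most once, so $\sum_ka_k\le r-1$. The number of patterns they produce that are nonconstant on $\rho_0$ is at most
$$\sum_{k<D}3^{a_k}\le D-1+3^{r-1}\le2^d-1,$$
a contradiction. □

## 4.3 Proof of the lower bounds in Theorem 1

We apply Corollary 1 three times. The first case gives (1.4), and the other two together give (1.3).

**The case $\log(1/\varepsilon)\ge64^d$.** Use (4.1) with $r=\lceil d/2\rceil$, $q=R=\lceil\sqrt{Q_0}\rceil$ and $H=\lceil Q_0/(DR)\rceil$. Since $\sqrt{Q_0}\ge12\cdot8^d$, we have $Q_0\le Q\le2Q_0$ and $H\ge4^d\ge Dr$. Hence $N\le4Q/D\lesssim2^{-d}\log(1/\varepsilon)$. The corollary gives the lower bound in (1.4).

**The case $2^d\le2Q_0$.** Use (4.1) with $r=H=1$ and $R=\lceil Q_0/D\rceil+1$, taking a single block of size $q=Q$. Then $Q_0\le Q\le3Q_0$, $Q\ge2^d$ and $N=2Q/D\lesssim1/\kappa$. The corollary gives $\mathbb E|\mathcal S|\gtrsim\kappa^2d/\varepsilon^2$.

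**The case $2^d>2Q_0$.** Take $q=Q=\lceil Q_0\rceil$ and $r=\lfloor d/\log_2(Q+2)\rfloor\ge1$. Use all queries $1+h_\rho(x)$, where each $h_\rho$ is $0$, $1$ or some $\mathbb 1\{x_i=1\}$. There are $(Q+2)^r\le2^d$ of them, so the pseudo-dimension is at most $d$. They test the single block at scale $1$. Since $r\log Q\gtrsim d$, the corollary gives $\mathbb E|\mathcal S|\gtrsim d/\varepsilon^2$. □

**Discussing the hard instances.** Every query above is affine in $x$ on each copy. Drawing one uniform pair $\{x,-x\}$ per copy, with the weights (1.1), therefore gives an exact coreset of size $2r\le2d$. The lower bound measures the cost of insisting on negative dependence.

## 4.4 Proof of Theorem 3

Take $c_0=2^{-29}$ and $t:=c_0\sqrt{\log Q/m}$, and suppose that $\mathbb P[\Delta\le t]>1/8$. Below, $o(1)$ refers to $m\to\infty$, uniformly in all other parameters. Note that $q\to\infty$ as well.

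We first find a set on which the weights are small and comparable. We then show that the sample still fluctuates on this set after conditioning on everything outside it.

**Step 1: a successful sample has small weights.** Call $x$ *heavy* if $w_x>m^{-1/3}$. A heavy point has $\pi_x<2^{-Q}m^{1/3}$.

On the event $\Delta\le t$, every coordinate satisfies $|\mathcal E(x_i)|\le Qt\le m^{-1/3}$. If moreover $\mathcal S=T\cup\{x\}$ with $x\notin T$ heavy, then $x_i$ has the sign opposite to $\sum_{y\in T}w_yy_i$, for every $i$. So $T$ determines $x$.

Let $\mathbb P_k$ denote the law given $|\mathcal S|=k$, for those $k$ that have positive probability. For $|T|=k-1$, negative association gives
$$\mathbb P[\mathcal S=T\cup\{x\}]\le\mathbb P[|\mathcal S|=k]\,\mathbb P_k[x\in\mathcal S]\,\mathbb P_k[T\subseteq\mathcal S]\le\pi_x\,\mathbb P_k[T\subseteq\mathcal S].$$
Also $\sum_{|T|=k-1}\mathbb P_k[T\subseteq\mathcal S]=k$, and $\mathbb P[|\mathcal S|>m^2]\le1/m$. Hence
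$$\mathbb P[\Delta\le t\text{ and }\mathcal S\text{ contains a heavy point}]\le1/m+m^{4+1/3}2^{-Q}=o(1).$$

With probability at least $1/9$, the sample thus has no heavy point and has total weight at least $1-t$. It follows that
$$\mu\{w\le m^{-1/3}\}=\mathbb E\sum_{x\in\mathcal S}w_x\mathbb 1\{w_x\le m^{-1/3}\}\ge\frac1{10}.$$

**Step 2: choosing a scale of weights.** For every $u>0$ we have $\mu\{w\le u\}\le u\sum_x\pi_x\le um$. The set $\{1/(20m)<w\le m^{-1/3}\}$ therefore has mass at least $1/20$.

Split this set according to the conditions $2^j<20mw\le2^{j+1}$, for $j\ge0$. At most $Q$ parts are nonempty, so some part $B$, of index $j$, has $\mu(B)\ge(2^{-j}+1/Q)/60$. Put
$$b:=\max_Bw,\qquad V:=\sum_{x\in B}\pi_xw_x^2=\mu(w\mathbb 1_B).$$
Then
$$V\ge\frac1{1200m},\qquad b\le120QV,\qquad\frac{Qb^2}V\le120Q^2b\le120\,m^{-2/15}.\tag{4.2}$$

**Step 3: the conditional covariance.** Condition on $\mathcal A:=(|\mathcal S|,\mathcal S\setminus B)$. Then $\mathcal S\cap B$ is SR of fixed size; let $\pi'_x$ be its marginals. The vector of coordinate errors decomposes as
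$$(\mathcal E(x_i))_{i\le Q}=a+Z,\qquad Z:=\sum_{x\in B}(\mathbb 1\{x\in\mathcal S\}-\pi'_x)\,w_x\,x,$$
where $a$ depends only on $\mathcal A$. Let $\Sigma$ be the conditional covariance matrix of $Z$. We claim that, with probability $1-o(1)$ over $\mathcal A$,
$$\max_i\Sigma_{ii}\le4V,\qquad\operatorname{Tr}\Sigma\ge\frac{QV}{32},\qquad\|\Sigma\|_{\rm HS}^2\le Q\sqrt q\,V^2.\tag{4.3}$$

For a deterministic function $\varphi$ with $|\varphi|\le1$, let
$$U(\varphi):=\sum_{x\in B}\pi'_xw_x^2\varphi(x)=\mathbb E[\mathcal S(w^2\varphi\mathbb 1_B)\mid\mathcal A].$$
Its mean is $\mu(w\varphi\mathbb 1_B)$. By (2.1) and (4.2), its variance is at most $2b^2V=o(V^2/Q)$.

*Upper bounds.* Let $G_{ij}:=U(x_ix_j)$. Applying (2.1) conditionally gives $0\preceq\Sigma\preceq2G$. Every $G_{ii}$ equals $U(1)$, which is at most $2V$ with probability $1-o(1)$. This proves the first bound in (4.3).

The functions $x_ix_j$ with $i<j$ are orthonormal in $L^2(\mu)$, and $\mu(w^2\mathbb 1_B)\le bV$. Bessel's inequality and (4.2) yield
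$$\mathbb E\|G\|_{\rm HS}^2\le QV^2+2bV+2Q^2b^2V\lesssim QV^2.$$
Since $\|\Sigma\|_{\rm HS}\le2\|G\|_{\rm HS}$, Markov's inequality proves the third bound.

*Lower bound on the trace.* Apply Lemma 1 to each $\mathbb P_k$ with $k\le m^2$, and add the envelopes. This gives a deterministic measure $\ell$ on $B$, of mass at most $m^4$, such that $\pi'\le\ell$ whenever $|\mathcal S|\le m^2$.

Let $\mathcal N(x)$ be the Hamming ball of radius $Q/4$ around $x$. Hoeffding's inequality gives $\mu(\mathcal N(x))\le e^{-Q/8}\le m^{-6}$, so the $\mu$-average of $\ell(\mathcal N(x))$ is at most $m^{-2}$. The set
$$B^\circ:=\{x\in B\mid\ell(\mathcal N(x))\le1/2\}$$
thus satisfies $\mu(B\setminus B^\circ)\le2m^{-2}$.

For distinct $x,y\in B$, let $W_{xy}\in[0,\pi'_x\pi'_y]$ be minus the conditional covariance of their inclusion indicators. Because the size is fixed, $\sum_{y\ne x}W_{xy}=\pi'_x(1-\pi'_x)$, and
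$$\operatorname{Tr}\Sigma=\frac12\sum_{x\ne y}W_{xy}\|w_xx-w_yy\|_2^2.$$
Assume $|\mathcal S|\le m^2$. For $x\in B^\circ$,
$$\sum_{y\notin\mathcal N(x)}W_{xy}\ge\pi'_x\big(1-\pi'(\mathcal N(x))\big)\ge\pi'_x/2.$$
For $y\notin\mathcal N(x)$, we have $\|w_xx-w_yy\|_2^2\ge Qw_x^2/4$. Hence $\operatorname{Tr}\Sigma\ge Q\,U(\mathbb 1_{B^\circ})/16$.

The variable $U(\mathbb 1_{B^\circ})$ has mean at least $V-2b/m^2=(1-o(1))V$, so it exceeds $V/2$ with probability $1-o(1)$. This completes the proof of (4.3).

**Step 4: a second moment argument.** Fix a value of $\mathcal A$ satisfying (4.3). All probabilities are now conditional on it.

Call a coordinate *good* if $\Sigma_{ii}\ge V/64$. By the first two bounds in (4.3), at least a fraction $1/256$ of the coordinates are good. So at least a fraction $1/512$ of the blocks contain $q/512$ good coordinates or more. By the third bound, at most a fraction $1/1024$ of the blocks $\Gamma$ have $\|\Sigma_\Gamma\|_{\rm HS}^2>1024\,q^{3/2}V^2$.

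By the Cauchy–Schwarz inequality, at least a fraction $1/1024$ of the blocks therefore contain a nonempty set $I$ of good coordinates with
$$\frac1{|I|^2}\sum_{i,j\in I}|\Sigma_{ij}|\le\frac{\|\Sigma_I\|_{\rm HS}}{|I|}\lesssim q^{-1/4}V.\tag{4.4}$$

Fix such a block. Choose signs $s_i\in\{-1,1\}$ with $s_ia_i\ge0$, and define
$$\lambda:=\sqrt{\frac{\log q}{32V}},\qquad Y:=\frac1{|I|}\sum_{i\in I}\exp\Big(\lambda s_iZ_i-\frac{\lambda^2\Sigma_{ii}}2\Big).$$
Apply Lemma 2 to $\lambda s_iZ_i$ and to $\lambda(s_iZ_i+s_jZ_j)$, with $\omega=4\lambda b$. Their variances are at most $\log q$, and $\lambda b\log q=o(1)$ by (4.2). Hence
$$\mathbb EY=1+o(1),\qquad\mathbb EY^2\le\frac{1+o(1)}{|I|^2}\sum_{i,j\in I}e^{\lambda^2|\Sigma_{ij}|}.$$
We have $\lambda^2|\Sigma_{ij}|\le(\log q)/8$, and $e^u\le1+ue^u$ for $u\ge0$. Together with (4.4), this gives
$$\mathbb EY^2\le(1+o(1))\big(1+\mathcal O(q^{-1/8}\log q)\big)=1+o(1).$$

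By Chebyshev's inequality, $Y\ge1/2$ with probability $1-o(1)$. On this event some $i\in I$ satisfies
$$|\mathcal E(x_i)|\ge s_iZ_i\ge\frac{\lambda V}{128}-\frac{\log2}\lambda\ge\frac{\lambda V}{256},$$
where the last step uses $\lambda^2V\to\infty$.

By Markov's inequality, with probability $1-o(1)$ this happens in at least half of the selected blocks. In that case,
$$\Delta\ge2^{-19}\lambda V\ge2^{-19}\sqrt{\frac{\log Q}{3\cdot32\cdot1200\,m}}>t.$$
Averaging over $\mathcal A$ gives $\mathbb P[\Delta\le t]=o(1)$. For $m\ge m_0$ this contradicts our assumption. □

# Chapter 5. Conclusion and perspectives

The Lipschitz assumption is not needed for determinantal sampling to reach size $o(\varepsilon^{-2})$: boundedness and finite pseudo-dimension suffice. Some further assumption is needed to improve the exponent. Without one, for fixed $d$, the worst-case gain is of exact order $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$, and no strongly Rayleigh sample with the weights (1.1) does better.

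These results concern sample size only. Our kernel depends on the query space, and we make no claim about the time needed to compute it. The constants have not been optimised, and the proof requires a very small $\varepsilon_0$. The lower bound does not cover non-Hermitian kernels or weights that depend on the whole sample.

Two questions remain. In the range $2^d\le\log(1/\varepsilon)\le64^d$, the two sides of (1.3) differ by a factor $\log(e/\kappa)=\mathcal O(d)$, and the true order there is undetermined. We also do not know whether the factor $\log^2(eS)$ in Theorem 2 is needed.

# Bibliography

Chakraborty D., Mukherjee S., Revankar G. V. and Tran H.-S. (2026). *Beyond worst-case coreset bounds for k-clustering via determinantal sampling*. arXiv:2609.06394.

Gupta P., Tran H.-S. and Ghosh S. (2026). *Sampling with graph wavelet kernels: optimality and adaptivity to regularity and geometry*. arXiv:2611.29992.

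Tran H.-S., Gupta P., Bardenet R. and Ghosh S. (2026). *State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives*. arXiv:2605.13127.

Bardenet R., Ghosh S., Simon-Onfroy H. and Tran H.-S. (2024). *Small coresets via negative dependence: DPPs, linear statistics, and concentration*. arXiv:2411.00611.

Simon-Onfroy H. (n.d.). *Improving sample complexity of coresets with determinantal point processes*. Master MVA internship report, supervised by R. Bardenet and S. Ghosh.

Kleer P. and Simon H. (2021). *Primal and dual combinatorial dimensions*. arXiv:2108.10037.

Michelen M. and Sahasrabudhe J. (2019). *Central limit theorems and the geometry of polynomials*. arXiv:1908.09020.

Tremblay N., Barthelmé S. and Amblard P.-O. (2018). *Determinantal point processes for coresets*. arXiv:1803.08700.

Ghosh S., Liggett T. M. and Pemantle R. (2017). "Multivariate CLT follows from strong Rayleigh property". In: *Proceedings of ANALCO*.

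Braverman V., Feldman D., Lang H., Statman A. and Zhou S. (2016). *New frameworks for offline and streaming coreset constructions*. arXiv:1612.00889.

Boucheron S., Lugosi G. and Massart P. (2013). *Concentration Inequalities*. Oxford University Press.

Breuer J. and Duits M. (2013). *The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles*. arXiv:1301.2061.

Borcea J., Brändén P. and Liggett T. M. (2009). "Negative dependence and the geometry of polynomials". In: *J. Amer. Math. Soc.* 22, pp. 521–567.

Rudelson M. and Vershynin R. (2006). "Combinatorics of random processes and sections of convex bodies". In: *Ann. of Math.* 164, pp. 603–648.

Klein T. and Rio E. (2005). "Concentration around the mean for maxima of empirical processes". In: *Ann. Probab.* 33, pp. 1060–1077.

Li Y., Long P. M. and Srinivasan A. (2001). "Improved bounds on the sample complexity of learning". In: *J. Comput. System Sci.* 62, pp. 516–527.

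Haussler D. (1995). "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension". In: *J. Combin. Theory Ser. A* 69, pp. 217–232.

Matoušek J., Welzl E. and Wernisch L. (1993). "Discrepancy and approximations for bounded VC-dimension". In: *Combinatorica* 13, pp. 455–466.

Chazelle B. and Welzl E. (1989). "Quasi-optimal range searching in spaces of finite VC-dimension". In: *Discrete Comput. Geom.* 4, pp. 467–489.

Assouad P. (1983). "Densité et dimension". In: *Ann. Inst. Fourier* 33.3, pp. 233–282.
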